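# The Sample Complexity of Describing Overlap with Boolean Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The region where treatment groups overlap is often reported as a short Boolean rule, fitted to the output of a propensity model. We ask how much data any method can save because the rule is short. Suppose that $d$ binary covariates take at most $N$ joint values. Suppose also that, outside exceptions of mass $\zeta$, a rule with $s$ literals identifies where propensities exceed a threshold, with a fixed margin. Let $h=s\log_2 d$. For $s\le\sqrt d/2$, $2h\le N\le 2^{d/2}$ and $4\zeta\le\tau\le1/40$, we determine up to constant factors the sample size needed for error $\tau$. With two treatments it is

$$\frac{\sqrt{Nh}}{\tau}+\frac{N\zeta}{\tau^2\log\bigl(2+N\zeta^2/(h\tau^2)\bigr)} .$$

A table of treatment frequencies needs $O(N/\tau)$ samples. An exact rule therefore saves a polynomial factor, while a rule whose exceptions are a fixed fraction of $\tau$ saves only a logarithmic one. We give the corresponding formula for any fixed number of treatments and for policy evaluation. Its exponents are set by the least degree of a polynomial that separates overlap from non-overlap. When $\zeta/\tau$ is below a small constant, knowing the covariate distribution removes the cost of exceptions.

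## 1 INTRODUCTION

An observational study supports causal conclusions only for subjects who could have received each of the treatments under comparison. Oberst et al. (2020) proposed OverRule, which describes these subjects in two stages. One rule covers the support of the covariates. A second rule imitates a base estimator of the set where treatment propensities exceed a threshold.

The two stages have different guarantees. The error terms for the support rule grow only logarithmically with the dimension $d$. The guarantee for the second rule assumes a base estimator that already converges, and scaling with dimension is left to future work. Since a short rule has few parameters, one might hope to learn it from far fewer samples than a propensity model needs. Two situations show what is at stake.

*Scenario 1: Comparing treatments.* A claims database records many binary diagnoses, and most combinations of them appear once or not at all. Prescribing habits may depend on the diagnoses in a complicated way, although a few conditions determine, for almost every patient, whether all treatments are in use. Can those conditions be found without learning the habits?

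*Scenario 2: Auditing a guideline.* To evaluate a guideline, only the treatments it recommends need sufficient propensity. Does it matter whether the guideline names one treatment per patient or randomizes between two?

We answer these questions for binary covariates, a fixed number of treatments and a fixed margin around the threshold, in the parameter range (2) below. (i) We find the minimax sample complexity jointly in the number of covariate profiles, the rule length, the target error and the mass of exceptions. The lower bound applies to all estimators, and a rule learner attains it. (ii) We show that dependence on $d$ can be polynomial even for a one-literal rule and a correctly specified logistic propensity model. The logarithmic guarantee for support rules thus has no general counterpart for the second stage. (iii) For a small enough ratio of exceptions to target error, we show that exceptions cost nothing if the covariate distribution is known, and that deterministic guidelines need a sample only logarithmic in $d$.

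## 2 RELATED WORK

Study populations are commonly trimmed by estimated propensity (Crump et al., 2009). They have been described by trees (Traskin and Small, 2011; Karavani et al., 2019), boxes (Fogarty et al., 2016) and Boolean rules (Oberst et al., 2020). We know of no earlier minimax analysis of such descriptions.

The closest statistical work is that of Zeng et al. (2024), who estimate the average treatment effect from $m$ samples with a covariate that has $N$ levels. They show that standard estimators are consistent when $N=o(m)$, and that consistency requires $N=o(m\log m)$. They also obtain consistency for $N=o(m^2)$ under effect homogeneity, or for a variance-weighted effect when the covariate distribution is known. They assume overlap and estimate a scalar. We estimate the overlap set, match the logarithm from both sides, and determine the whole transition between the two regimes. Lee and Weidner (2021) pool small groups of subjects with equal covariates to bound treatment effects, and our estimator pools subjects in a similar way.

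Our tools come from the estimation of properties of discrete distributions. Moment matching underlies the lower bounds of Raskhodnikova et al. (2009) and Valiant and Valiant (2011). Gaining a logarithm through Chebyshev polynomials follows Wu and Yang (2019). Canonne et al. (2022) found a related transition from $\sqrt N$ to $N/\log N$ in tolerant identity testing. Losses that use several outcomes at one covariate value were studied by Casalaina-Martin et al. (2017). Our lower bound multiplies two moment-matching constructions: one on propensities, which hides small groups of repeated profiles, and one on profile frequencies, which hides the larger groups.

Separating an intersection of halfspaces by a polynomial is a problem of Minsky and Papert (1969). We take the order of the required degree from Newman (1964), Beigel et al. (1995) and Sherstov (2013), and claim no new degree bound.

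## 3 DEFINING THE PROBLEM

We observe $m$ independent draws from a distribution $p(X,T)$, with covariates $X\in\{0,1\}^d$ and treatment $T\in\{1,\dots,k\}$, where $k\ge2$. A *profile* is a value $x$ with $p(x)>0$. We write $P(\cdot)$ for covariate mass and $\eta_t(x)=p(T=t\mid X=x)$ for the propensity. Logarithms are natural unless marked.

Fix $r\le k$ and $0<\epsilon<1/k$. The target is

$$\mathcal B=\{x:\eta_t(x)>\epsilon\ \text{ for } t=1,\dots,r\}.$$

For $r=k$ this is the bounded-propensity set of Oberst et al. (2020). It is also their set for a target policy that gives positive probability to exactly $r$ treatments at each $x$, because treatments can be relabeled separately at each $x$. Deterministic policies have $r=1$.

Fix a margin $0<\gamma<\min\{\epsilon,1/k-\epsilon\}$. Among probability vectors $\eta\in\mathbb R^k$, define

$$K_+=\{\eta:\eta_t\ge\epsilon+\gamma\ \ \forall t\le r\},\qquad K_-=\{\eta:|\eta_t-\epsilon|\ge\gamma\ \ \forall t\le r\}\setminus K_+ . \tag{1}$$

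These sets are nonempty, compact and disjoint. Let $\mathscr C_s$ be the class of rules in disjunctive normal form with at most $s$ literals in total. We identify a rule with the set it accepts. Our model consists of all $p$ that satisfy the following.

- **(A.1)** There are at most $N$ profiles.
- **(A.2)** There are a rule $\mathcal C^*\in\mathscr C_s$ and a set of *exceptions* $\mathcal E$ with $P(\mathcal E)\le\zeta$ such that every profile $x\notin\mathcal E$ has $\eta(x)\in K_+$ if $x\in\mathcal C^*$, and $\eta(x)\in K_-$ otherwise.

Let $m^*$ be the least $m\ge1$ for which some estimator $\hat{\mathcal B}$ achieves $P(\hat{\mathcal B}\triangle\mathcal B)\le\tau$ with probability at least $3/4$, for every $p$ in the model. The estimator may be randomized, may know all the parameters above, and may output any set. Define $m^*_{\rm known}$ in the same way for estimators that are also given $p(X)$.

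We put $h=s\log_2d$ and $z=\zeta/\tau$, and assume throughout that

$$1\le s\le\sqrt d/2,\qquad 2h\le N\le2^{d/2},\qquad 0<\tau\le1/40,\qquad 0\le z\le1/4. \tag{2}$$

Constants may depend on $(k,r,\epsilon,\gamma)$ unless they are called absolute.

**Remark.** A base estimator that thresholds the treatment frequencies at each profile shows that $m^*=O(N/\tau)$. Indeed, by Hoeffding's inequality it mislabels a non-exceptional profile seen $n$ times with probability at most $ke^{-2\gamma^2n}$. Its expected error outside $\mathcal E$ is thus at most $\sum_xkp(x)e^{-cmp(x)}=O(N/m)$. This estimator makes no use of the rule, so $N/\tau$ is our benchmark.

### 3.1 The Separating Degree

Let $D$ be the least degree of a real polynomial that is positive on $K_+$ and negative on $K_-$.

**Proposition 1.** *If $r=1$, then $D=1$. If $r=k=2$, then $D=2$. If $r\ge2$ and $k\ge3$, then $D\ge2$, and $D=\Theta(\log(1/\gamma))$ as $\gamma\to0$ with $k,r,\epsilon$ fixed.*

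All proofs are in the supplement.

## 4 LIMITS OF RULE-BASED OVERLAP ESTIMATION

### 4.1 Unknown Covariate Distribution

**Theorem 1.** *Assume (2) and $r\ge2$. Let*

$$R=\frac Nh\,z^{D/(D-1)},\qquad \Psi=\Bigl(\frac hN\Bigr)^{1/D}+\frac{z^{1/(D-1)}}{\log(2+R)} .$$

*Under (A.1) and (A.2),*

$$c\,\frac N\tau\,\Psi\ \le\ m^*\ \le\ C\,\frac N\tau\,\Psi,$$

*where $c>0$ is absolute and $C$ depends only on $(k,r,\epsilon,\gamma)$. The upper bound is attained by an estimator with values in $\mathscr C_s$. The lower bound holds even if $\mathcal C^*$ is a single conjunction and $\eta(x)\in K_+\cup K_-$ at every profile.*

**Remark.** The factor $\Psi$ measures how far the benchmark can be improved. For an exact rule, $m^*\asymp N^{1-1/D}h^{1/D}/\tau$. For any fixed $z>0$, $m^*\asymp N/(\tau\log(N/h))$, with constants that also depend on $z$. The second term of $\Psi$ takes over at $R\asymp1$, where a sample of size $m^*$ contains only about $h$ exceptional subjects.

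### 4.2 Known Covariate Distribution and Deterministic Policies

**Theorem 2.** *There is a constant $z_0>0$, depending only on $(k,r,\epsilon,\gamma)$, such that under (A.1), (A.2), (2) and $z\le z_0$,*

$$c\,\frac{N^{1-1/D}h^{1/D}}\tau\ \le\ m^*_{\rm known}\ \le\ C\,\frac{N^{1-1/D}h^{1/D}}\tau ,$$

*with $c$ and $C$ as in Theorem 1. If $r=1$, the same bounds hold for $m^*$, so that $m^*\asymp s\log d/\tau$.*

**Remark.** For $r\ge2$ and a small fixed $z>0$, knowing $p(X)$ saves a polynomial factor in $N/h$, although $\mathcal B$ is defined by $p(T\mid X)$ alone. The case $r=1$ is essentially classification with bounded noise (Massart and Nédélec, 2006). We include it for contrast: randomizing the policy between two treatments already brings back a power of $N$.

### 4.3 Consequences for Base Estimators

**Corollary 1.** *If also $N\le d/2$, the lower bounds of Theorems 1 and 2 hold even when $\eta$ is known to follow a multinomial logistic regression on $x$. In particular, for $r=k=2$, $s=1$, $N=\lfloor d/2\rfloor$ and large $d$, every estimator needs $\Omega(\sqrt{d\log d}/\tau)$ samples when $\zeta=0$, and $\Omega(d/(\tau\log d))$ samples when $\zeta=\tau/4$.*

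The generalization theorem in the supplement of Oberst et al. (2020) assumes a base classifier with error of order $m^{-1/2}$, up to logarithms. Suppose that, throughout our model with $r\ge2$ and $\zeta=0$, this error is at most $a/\sqrt m$ with probability $3/4$ for all $m\ge m_0$. Theorem 1 with $\tau=1/40$ then forces $\max\{m_0,a^2\}=\Omega(N^{1-1/D}h^{1/D})$.

**Remark.** OverRule finally reports an estimate of $\mathcal B\cap\mathcal S^\alpha$, where the support set $\mathcal S^\alpha$ has mass at least $\alpha$. An estimate of this set with error $\tau'$ estimates $\mathcal B$ with error $\tau=\tau'+1-\alpha$. Our lower bounds apply to it whenever this $\tau$ satisfies (2).

### 4.4 Optimal Estimation as Weighted Classification

The upper bounds use three steps and no fitted propensity model.

1. Write a separating polynomial of degree $q$ as the mean of a function $\phi$ of $q$ treatments drawn at the same profile.
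2. At a profile $x$ seen $n_x$ times, average $\phi$ over disjoint groups of $q$ subjects. Multiply the average by a coefficient $a(n_x)$ to obtain a score $Y_x$.
3. Return a rule $\mathcal C\in\mathscr C_s$ that maximizes $\sum_{x\in\mathcal C}Y_x$.

The coefficients, which may be negative, offset the tendency of frequent profiles to produce more groups. If $p(X)$ is known, this tendency is corrected by direct reweighting. We analyze the exact maximizer and make no claim about running time.

## 5 ILLUSTRATIVE EXAMPLES

### 5.1 Three Treatments

Let $k=r=3$, $\epsilon=0.1$ and $\gamma\le1/15$. In one population, each profile receives an independent random permutation of the propensities $(2/3,1/6,1/6)$, so overlap holds everywhere. In another, each receives a random permutation of $(0,1/2,1/2)$, so overlap holds nowhere. In both,

$$\mathbb E\eta_t=1/3,\qquad \mathbb E\eta_t^2=1/6,\qquad \mathbb E\eta_t\eta_{t'}=1/12\quad(t\ne t').$$

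Hence $D\ge3$. The data cannot distinguish the populations until some profile has been seen three times. With $N$ equally likely profiles, this takes about $N^{2/3}$ subjects.

### 5.2 How Exceptions Hide Overlap

The following is intuition for the second term of Theorem 1 when $D=2$. Pairs of subjects at $x$ occur at a rate proportional to $p(x)^2$. If ordinary profiles have mass about $1/N$ and exceptional ones have mass $1/(\zeta N)$, the exceptions produce about as many pairs as everyone else. They can then cancel the evidence from the rest of the population. Individual exceptions start to stand out by their counts only when $m$ approaches $\zeta N$. Our proofs show that a logarithmic factor can be gained on this, and no more.

## 6 CONCLUSION

For binary covariates and a fixed margin, we have determined how much a short description helps in locating overlap. The gain over a frequency table is polynomial for exact rules. With two or more required treatments and an unknown covariate distribution, it falls to a logarithm once exceptions are a fixed fraction of the target error. We have not determined how the upper-bound constant depends on the margin, nor the rates in Theorem 2 for $z>z_0$.

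## Supplementary Material

The proofs are divided into three parts.

- **Separating polynomials:** Proposition 1, and the two dual objects that $D$ provides.
- **Lower bounds:** a prior that hides exceptions, applied to Theorems 1 and 2 and Corollary 1.
- **Upper bounds:** the coefficients $a(n)$ and the analysis of the estimator.

## A Separating Polynomials

**Proof of Proposition 1.** For $r=1$, use $\eta_1-\epsilon$. For $r\ge2$, the uniform vector lies in $K_+$ and is the midpoint of $(0,2/k,1/k,\dots,1/k)$ and $(2/k,0,1/k,\dots,1/k)$, which lie in $K_-$. Hence $D\ge2$. For $r=k=2$, the polynomial $\eta_1\eta_2-\epsilon(1-\epsilon)$ separates.

Now let $r\ge2$ and $k\ge3$. The upper bound is the construction of Newman (1964) and Beigel et al. (1995). Put

$$f(y)=\prod_{j=0}^{\lceil\log_2(1/\gamma)\rceil}(y+2^{-j}),\qquad \rho(y)=\frac{f(-y)^{2r}}{f(y)^{2r}+f(-y)^{2r}} .$$

For $y\in[\gamma,1]$, some $2^{-j}$ is within a factor of two of $y$, so $|f(-y)|\le f(y)/3$. Thus $\rho(y)\le9^{-r}$ and $\rho(-y)\ge1-9^{-r}$. The function $1/2-\sum_{t\le r}\rho(\eta_t-\epsilon)$ therefore separates $K_+$ from $K_-$. Clearing its positive denominators gives degree $O(r^2\log(1/\gamma))$.

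For the lower bound we use Theorem 1.10 of Sherstov (2013, arXiv numbering): a real polynomial on $\{\pm1\}^n\times\{\pm1\}^n$ whose sign computes the AND of the two majorities has degree $\Omega(\log n)$. Let $b=\min\{\epsilon,1/k-\epsilon\}$, and let $n$ be the largest odd integer at most $b/\gamma$. Given two sign vectors with averages $y$ and $y'$, set $\eta_1=\epsilon+by$ and $\eta_2=\epsilon+by'$. Divide the remaining probability equally among the other coordinates, each of which is then at least $1/k$. This affine map lands in $K_+$ if $y,y'>0$, and in $K_-$ otherwise. Hence $D=\Omega(\log n)$. ∎

A *kernel of order $q$ and gap $\beta$* is a function $\phi:\{1,\dots,k\}^q\to[-1,1]$ whose mean $F(\eta)$, over $q$ independent draws from $\eta$, satisfies $F\ge\beta$ on $K_+$ and $F\le-\beta$ on $K_-$.

**Lemma S1.**

*(a) There is a kernel of order $D$ with some gap $\beta>0$, and a kernel of some constant order with gap $0.9$.*

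*(b) There are finitely supported probability measures $\nu_+$ on $K_+$ and $\nu_-$ on $K_-$ whose moments agree up to total degree $D-1$.*

*Proof.* (a) Make a separating polynomial homogeneous of degree $D$ by using $\sum_t\eta_t=1$. It then has the form $\sum\phi(t_1,\dots,t_D)\eta_{t_1}\cdots\eta_{t_D}$. Rescale so that $|\phi|\le1$. Compactness gives $\beta>0$.

For the second kernel, let $\phi=1$ if each treatment $t\le r$ has frequency above $\epsilon$ among the $q$ draws, and let $\phi=-1$ otherwise. By Hoeffding's inequality, the gap is at least $0.9$ once $ke^{-2q\gamma^2}\le0.05$.

(b) Map $\eta$ to its vector of monomials of degree at most $D-1$. The images of $K_+$ and $K_-$ have compact convex hulls. If the hulls were disjoint, a strictly separating hyperplane would give a separating polynomial of degree less than $D$. A common point of the hulls gives $\nu_\pm$. ∎

## B Lower Bounds

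### B.1 Hiding the exceptions

The measures $\nu_\pm$ conceal the overlap status of a profile seen fewer than $D$ times. The next lemma deals with larger counts.

**Lemma S2.** *Let $D\ge2$, let $L\ge1$ be an integer, and let $0<u<1/(100L)$. Put $\mu_0=u$, and $\mu_i=i^2/(100L)$ for $1\le i\le L$. There are nonzero reals $\omega_0=1,\omega_1,\dots,\omega_L$ such that*

$$\sum_{i=1}^L|\omega_i|\mu_i\le4u(100Lu)^{D-1}, \tag{S1}$$

$$\sum_{j\ge D}\Bigl|\sum_{i=0}^L\omega_i\frac{e^{-\mu_i}\mu_i^j}{j!}\Bigr|\le u^De^{-L}. \tag{S2}$$

*Proof.* Let $\ell_1,\dots,\ell_L$ be the Lagrange basis polynomials for the nodes $\mu_1,\dots,\mu_L$. Set $\omega_i=-(u/\mu_i)^D\ell_i(u)$ for $i\ge1$. Since $0<u<\mu_1$,

$$|\ell_i(u)|\le|\ell_i(0)|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$

Hence $|\omega_i|\mu_i\le2u(100Lu)^{D-1}i^{-2}$, and summing gives (S1).

Let $M_j=\sum_{i=0}^L\omega_i\mu_i^j$. For $j\ge0$,

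$$M_{D+j}=u^D\Bigl(u^j-\sum_{i=1}^L\ell_i(u)\mu_i^j\Bigr).$$

This vanishes for $j<L$, because interpolation is exact in those degrees. For all $j\ge0$, its absolute value is at most $u^D(2L+1)(L/100)^j$.

Expand $e^{-\mu_i}$ and collect equal powers. The left side of (S2) is then at most

$$\sum_{j\ge D}\frac{2^j|M_j|}{j!}\le\frac{2^Du^D}{D!}\,3^L\sum_{j\ge L}\frac{(L/50)^j}{j!}\le2u^D3^L\sum_{j\ge L}\Bigl(\frac e{50}\Bigr)^j\le2.12\,u^D\Bigl(\frac{3e}{50}\Bigr)^L .$$

Since $2.12\cdot3e^2/50<1$, this is at most $u^De^{-L}$. ∎

We also allow $L=0$, with only $\mu_0=u$ and $\omega_0=1$. In that case (S2) holds for all $D\ge1$ and $u>0$, because $\Pr(\mathrm{Poi}(u)\ge D)\le u^D/D!$.

### B.2 Embedding many decisions in one conjunction

**Lemma S3.** *Under (2), there are disjoint sets $G_1,\dots,G_g\subset\{0,1\}^d\setminus\{0\}$, each of size $n$, with*

$$N/4\le gn\le N-1,\qquad n\le4N/h,$$

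*and with the following property. For every $\sigma\in\{\pm1\}^g$, some conjunction $\mathcal C_\sigma$ of $s$ literals contains the $G_j$ with $\sigma_j=1$, avoids the others, and excludes $0$. If $N\le d/2$, the points of these sets can be taken linearly independent.*

*Proof.* Let $\kappa=\lfloor\frac12\log_2d\rfloor$ and $g=s\kappa$, so that $h/4\le g\le h/2$. Then $n=\lfloor(N-1)/g\rfloor$ satisfies the displayed bounds.

Reserve $s$ blocks of $2^\kappa$ features, which uses at most $d/2$ features. Index the features within each block by $v\in\{0,1\}^\kappa$. Index the sets by pairs $(i,j)$ with $i\le s$ and $j\le\kappa$. At all points of set $(i,j)$, feature $v$ of block $i$ equals $v_j$, and the features of all other blocks equal $1$. Different sets have different nonzero patterns on the blocks.

The conjunction of feature $v^{(i)}$ from each block $i$ excludes $0$. It contains set $(i,j)$ if $v^{(i)}_j=1$, and avoids it otherwise. This realizes every $\sigma$.

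At least $d/2$ features remain, and we use them to distinguish the $n\le2^{d/2}$ points of each set. If $N\le d/2$, we give all $gn$ points distinct unit vectors on these features. ∎

### B.3 The main estimate

**Proposition S1.** *Take $g$ and $n$ from Lemma S3. Let $u>0$ and an integer $L\ge0$ satisfy $nu^De^{-L}\le1/5$. If $L\ge1$, assume also that $D\ge2$ and $(100Lu)^{D-1}\le z/16000$. Then*

$$m^*\ge\frac{gnu}{16000\,\tau}.$$

*If $L=0$, the same bound holds for $m^*_{\rm known}$.*

*Proof.* Take $\mu_i$ and $\omega_i$ from Section B.1. Let $W=\sum_i|\omega_i|\ge1$ and $M=gnu/(40\tau)\ge gnu$.

*The prior.* Draw $\sigma\in\{\pm1\}^g$ uniformly. Independently for each $j$ and each $x\in G_j$, do the following:

- draw a class $i\in\{0,\dots,L\}$ with probability $|\omega_i|/W$;
- give $x$ the intensity $\mu(x)=\mu_i$;
- draw $\eta(x)$ from $\nu_+$ if $\sigma_j\omega_i>0$, and from $\nu_-$ otherwise.

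Give the point $0$ the intensity $M-gnu$ and a fixed propensity vector in $K_-$. Let $\Lambda\ge M$ be the total intensity, and set $p(x)=\mu(x)/\Lambda$. If $L=0$, this marginal is not random, so revealing it gives the estimator no information.

Let $\mathcal E$ consist of the points of class $i\ge1$, and let $H$ be their total intensity. If $L=0$, then $H=0$. Otherwise (S1) gives

$$\mathbb EH\le4gnu\,z/16000=\zeta M/100.$$

So $H\le\zeta M$ with probability at least $0.99$. On this event, $p$ satisfies (A.1) and (A.2) with rule $\mathcal C_\sigma$, and $\Lambda\le M+H\le2M$.

*A good estimator recovers most of $\sigma$.* Suppose that an estimator succeeds throughout the model with $1\le m<M/400$ samples. Draw a sample of size $\mathrm{Poi}(\Lambda)$ and apply the estimator to its first $m$ subjects. If there are too few, output the empty set. By Chebyshev's inequality, this happens with probability at most $4/\Lambda\le0.01$.

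With probability at least $1-0.01-0.01-0.25=0.73$, we therefore have both $\Lambda\le2M$ and

$$P(\hat{\mathcal B}\triangle\mathcal C_\sigma)\le\tau+\zeta\le2\tau .$$

Each point of $\bigcup_jG_j$ then has mass at least $u/(2M)=20\tau/(gn)$. So $\hat{\mathcal B}$ and $\mathcal C_\sigma$ disagree on at most a tenth of these points. The expected fraction of disagreements is thus at most $0.1+0.27=0.37$.

*No estimator can do so.* With Poisson sampling, the counts at different points are independent given the intensities. After averaging over classes and propensities, the treatment sequences at different points are independent given $\sigma$. Their interleaving is uniformly random and carries no information.

For $x\in G_j$, the probabilities of seeing exactly the sequence $(t_1,\dots,t_l)$ under $\sigma_j=1$ and under $\sigma_j=-1$ differ by

$$\frac1W\Bigl(\sum_i\omega_i\frac{e^{-\mu_i}\mu_i^l}{l!}\Bigr)\int\eta_{t_1}\cdots\eta_{t_l}\,d(\nu_+-\nu_-).$$

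The integral vanishes for $l<D$, by Lemma S1(b). For each $l$, its absolute values sum to at most $2$ over all sequences. By (S2), the two laws at $x$ are within total variation distance $u^De^{-L}$.

Only the $n$ points of $G_j$ depend on $\sigma_j$. The two laws of the whole sample are thus within distance $nu^De^{-L}\le1/5$, and every guess of $\sigma_j$ errs with probability at least $0.4$. For each $x\in G_j$, membership of $x$ in $\hat{\mathcal B}$ is such a guess. The expected fraction of disagreements is therefore at least $0.4$, a contradiction. Hence at least $M/400$ samples are needed. ∎

### B.4 Proofs of the lower bounds and of Corollary 1

First take $L=0$ and $u=(5n)^{-1/D}\ge\frac1{20}(h/N)^{1/D}$. Since $gn\ge N/4$, Proposition S1 gives the lower bound of Theorem 2 and the first term of Theorem 1.

If $D\ge2$ and $z>0$, take instead

$$L=\lceil\log(2+R)\rceil\le3\log(2+R),\qquad u=\frac{z^{1/(D-1)}}{2\cdot10^6\,L}.$$

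Then $(100Lu)^{D-1}\le z/20000$. Since $n\le4N/h$, we also have

$$nu^De^{-L}\le\frac{4R}{2\cdot10^6\,(2+R)}\le\frac15 .$$

Proposition S1 gives the second term. The larger of the two terms is at least half their sum, which proves the lower bound of Theorem 1. The prior uses only conjunctions and only propensities in $K_+\cup K_-$. ∎

For Corollary 1, note that strictly positive vectors are dense in each of $K_+$ and $K_-$. Indeed, the largest coordinate is at least $1/k>\epsilon+\gamma$, and $\epsilon-\gamma>0$, so a little mass can be moved from that coordinate to the zero coordinates.

Perturb in this way the finitely many atoms of $\nu_\pm$ and the propensity at $0$. The law of the data is continuous in these atoms in total variation. For a small enough perturbation, every guess of $\sigma_j$ still errs with probability at least $0.39>0.37$, so the proof of Proposition S1 goes through.

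By Lemma S3, the nonzero profiles are linearly independent. Each $\log\eta_t(x)$ therefore agrees on all profiles with an affine function of $x$, which is a multinomial logistic model. The two special cases follow by substituting $D=2$ and $h=\log_2d$. ∎

## C Upper Bounds

### C.1 The coefficients

**Lemma S4.** *Fix $q\ge1$ and put $c_1=(200q)^{-q}$. There is $C_1=C_1(q)$ such that for every integer $L\ge2$ there are reals $a(0),a(1),\dots$ with the following properties.*

*(a) $a(n)=0$ for $n<q$, and $|a(n)-n|\le e^{C_1L}$ for all $n$.*

*(b) For $\mu>0$, the function $w(\mu)=\mu^{-1}\mathbb E\,a(\mathrm{Poi}(\mu))$ satisfies*

$$c_1\min\{1,L\mu\}^{q-1}\le w(\mu)\le1.1,$$

*and $w(\mu)\ge0.9$ whenever $L\mu\ge200q^2$.*

*Proof.* For $q=1$, take $a(n)=n$, so that $w\equiv1$. Let $q\ge2$. For $y=\sin^2\theta$ with $0\le\theta\le\pi/2$, Fejér's identity gives

$$v(y):=1-\Bigl(\frac{\sin L\theta}{L\sin\theta}\Bigr)^2=\frac4{L^2}\sum_{j=1}^{L-1}(L-j)\sin^2(j\theta).$$

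Here $\sin^2(j\theta)=(1-T_j(1-2y))/2$, where $T_j$ is the Chebyshev polynomial. So $v$ is a polynomial of degree less than $L$, with $v(0)=0$.

Let $\|\cdot\|$ denote the sum of the absolute coefficients in $y$. The Chebyshev recurrence gives $\|T_j(1-2y)\|\le7^j$, and hence $\|v\|\le7^L$.

On $(0,1]$ we have $0\le v\le1$ and $v\ge1-1/(L^2y)$. If $L\theta\le\pi/2$, then $\sin(j\theta)\ge2j\theta/\pi$ for $j<L$, which gives

$$v\ge\frac{4(L^2-1)\theta^2}{3\pi^2}\ge\frac{L^2y}{10}.$$

If $L\theta>\pi/2$, then $L^2y\ge2$ and $v\ge1/2$. In both cases $v\ge\frac1{10}\min\{1,L^2y\}$.

Now set $y=\mu/(20qL)$ and define

$$Q(\mu)=\bigl(1-v(y)^{q-1}\bigr)\sum_{j=0}^{q-2}\frac{\mu^j}{j!}=\sum_jQ_j\mu^j .$$

Let $a(0)=0$, and let $a(n)=n-n!\,Q_{n-1}$ for $n\ge1$.

For (a), $v(0)=0$ implies $Q_j=1/j!$ for $j\le q-2$, so $a(n)=0$ for $n<q$. The degree of $Q$ is less than $qL$, so $a(n)=n$ for $n>qL$. For $1\le n\le qL$ we have $n!\le(20qL)^{n-1}$, and therefore

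$$|a(n)-n|\le\|Q\|\le(1+7^{qL})e^{20qL}.$$

For (b), summing against the Poisson probabilities gives

$$w(\mu)=1-e^{-\mu}Q(\mu)=1-\psi(\mu)\bigl(1-v(y)^{q-1}\bigr),\qquad \psi(\mu)=\Pr(\mathrm{Poi}(\mu)\le q-2).$$

If $y\le1$, then $v^{q-1}\le w\le1$. The claims follow from the two lower bounds on $v$, since $L^2y=L\mu/(20q)$.

If $y>1$, use $\psi(\mu)\le2^q\,\mathbb E2^{-\mathrm{Poi}(\mu)}=2^qe^{-\mu/2}$ and $|v(y)|\le(7y)^L$. These give

$$|w-1|\le2^{q+1}(7ye^{-10y})^{qL}\le2^{q+1}e^{-8qL}\le0.1 .\qquad ∎$$

### C.2 Concentration of the scores

Fix a kernel $\phi$ of order $q$, with gap $\beta$ and mean $F$. We analyze a sample of size $\mathrm{Poi}(m)$. This size exceeds $8m$ with probability at most $1/8$. A failure probability of $1/8$ in the Poisson model therefore shows that $\lceil8m\rceil$ samples suffice.

The counts $n_x$ are independent Poisson variables with means $\mu_x=mp(x)$. Let $U_x$ be the average of $\phi$ over the first $\lfloor n_x/q\rfloor$ disjoint groups of $q$ treatments at $x$, with $U_x=0$ if $n_x<q$. The scores $Y_x=a(n_x)U_x$ are independent, and

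$$\mathbb EY_x=\mu_xw(\mu_x)F(\eta(x)).$$

**Lemma S5.** *There is $C_2=C_2(q)>0$ such that, with $A=e^{C_2L}$,*

$$\log\mathbb Ee^{\lambda Y_x}\le\mu_xw(\mu_x)\bigl(\lambda F(\eta(x))+A\lambda^2\bigr)\qquad\text{for }|\lambda|\le1/A .$$

*Proof.* Drop the subscript $x$. Put $A_0=1+e^{C_1L}$, so that $|a(n)-n|\le A_0$ and $|a(n)|\le A_0n$. Assume $|\lambda|\le1/(4qA_0)$.

If $\mu\le1$, use $e^t\le1+t+t^2e^{|t|}$ and $|Y|\le A_0n\mathbf 1[n\ge q]$. This gives

$$\log\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2A_0^2\sum_{n\ge q}\frac{n^2e^n\mu^n}{n!}\le\lambda\mathbb EY+C\lambda^2A_0^2\mu^q .$$

If $\mu>1$, condition on $n$. For $n\ge q$, the average $U$ has at least $n/(2q)$ independent terms in $[-1,1]$. Hoeffding's lemma gives

$$\mathbb E[e^{\lambda Y}\mid n]\le\exp\bigl(\lambda F\,(a(n)-n)+\xi n\bigr),\qquad \xi=\lambda F+qA_0^2\lambda^2 .$$

This also holds for $n<q$, where $Y=a(n)=0$. Note that $|\xi|\le2A_0|\lambda|\le1/2$.

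Apply Cauchy–Schwarz. Bound one factor by Hoeffding's lemma for the bounded variable $a(n)-n$, and the other by $\log\mathbb Ee^{2\xi n}=\mu(e^{2\xi}-1)\le\mu(2\xi+4\xi^2)$. We obtain

$$\log\mathbb Ee^{\lambda Y}\le\lambda F\,\mathbb E[a(n)-n]+\lambda^2A_0^2+\mu(\xi+2\xi^2)\le\lambda\mathbb EY+(q+9)\lambda^2A_0^2\mu .$$

In both cases the remainder is $O(\lambda^2A_0^2\min\{\mu,\mu^q\})$. Lemma S4(b) gives $\min\{\mu,\mu^q\}\le\mu w(\mu)/c_1$, and a large enough $C_2$ completes the proof. ∎

Call a profile *light* if $p(x)<\tau/(4N)$. Light profiles have total mass at most $\tau/4$.

**Proposition S2.** *Let $b_x\in[0,1]$ be nonrandom multipliers, and let $\hat{\mathcal B}$ maximize $\sum_{x\in\mathcal C}b_xY_x$ over $\mathcal C\in\mathscr C_s$. Suppose that $b_xw(\mu_x)\le\overline w$ at all profiles, that $b_xw(\mu_x)\ge\underline w$ at all profiles that are not light, and that*

$$\overline w\,z\le0.35\,\beta\,\underline w . \tag{S3}$$

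*Then*

$$\Pr\bigl(P(\hat{\mathcal B}\triangle\mathcal B)>\tau\bigr)\le|\mathscr C_s|\exp\Bigl(-\frac{\beta^2\underline w\,m\tau}{200A}\Bigr).$$

*Proof.* Fix a rule $\mathcal C$ with $P(\mathcal C\triangle\mathcal B)>\tau$. Outside $\mathcal E$, the sets $\mathcal C^*$ and $\mathcal B$ contain the same profiles. So the profiles of $\mathcal C\triangle\mathcal C^*$ that are neither exceptional nor light have mass at least $\tau-\zeta-\tau/4\ge\tau/2$.

Let $\chi_x=1$ on $\mathcal C^*$, and $\chi_x=-1$ elsewhere. The rule $\mathcal C$ can be selected only if

$$\Delta:=\sum_{x\in\mathcal C\triangle\mathcal C^*}\chi_xb_xY_x\le0 .$$

We have $\chi_xF(\eta(x))\ge\beta$ outside $\mathcal E$, and $|F|\le1$ everywhere. Take $\lambda=\beta/(10A)$ and apply Lemma S5 with parameter $-\lambda\chi_xb_x$.

A non-exceptional profile contributes at most $-0.9\lambda\beta\,\mu_xb_xw(\mu_x)\le0$ to $\log\mathbb Ee^{-\lambda\Delta}$. An exceptional one contributes at most $1.1\lambda\,\mu_xb_xw(\mu_x)$. By independence and (S3),

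$$\log\Pr(\Delta\le0)\le-\lambda m\,(0.45\beta\underline w\tau-1.1\overline w\zeta)\le-0.065\,\lambda\beta\underline w\,m\tau .$$

A union bound over $\mathcal C$ finishes the proof. ∎

### C.3 Proofs of the upper bounds

A rule can be listed literal by literal, marking the start of each clause. Hence $|\mathscr C_s|\le(4d+1)^s+1$ and $\log(8|\mathscr C_s|)=O(h)$.

Write $m=uN/\tau$, so that $\mu_x\ge u/4$ at every profile that is not light. By Proposition S2, the failure probability is at most $1/8$ if (S3) holds and

$$\frac{\underline w\,uN}{Ah}\ge C_3 \tag{S4}$$

for a suitable constant $C_3$. Define $z_0=\beta c_1/4$, where $\beta$ and $c_1$ belong to the kernel of order $D$ in Lemma S1. Below, $C_4$ is a large constant, and $c$ denotes positive constants that do not depend on $C_4$.

**Upper bound of Theorem 1.** Use the kernel of order $D$ if $z\le z_0$, and the kernel with gap $0.9$ otherwise. With the value of $C_2$ for that kernel, set

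$$b_x\equiv1,\qquad \overline w=1.1,\qquad u=C_4\Psi,\qquad L=\max\Bigl\{2,\Bigl\lfloor\frac{\log(2+R)}{C_2+1}\Bigr\rfloor\Bigr\}.$$

Then $Lu\ge cC_4z^{1/(D-1)}$. We first check (S3).

- If $z\le z_0$, take $\underline w=c_1\min\{1,Lu/4\}^{D-1}$. For large $C_4$ this is at least $4z/\beta$, which implies (S3).
- If $z>z_0$, then $Lu/4\ge200q^2$ for large $C_4$, so we may take $\underline w=0.9$. Now (S3) follows from $1.1/4\le0.35\cdot0.9^2$.

In both cases $\underline w\ge z$ and $\underline w\ge c\min\{1,u\}^{D-1}$. We next check (S4).

- If $L=2$, then $A$ is a constant. Since $u\ge C_4(h/N)^{1/D}$ and $h\le N$, we have $\underline w\,uN/h\ge c\min\{u,u^D\}N/h\ge cC_4$.
- If $L>2$, then $R\ge2$ and $AL\le e^{(C_2+1)L}\le2+R\le2R$. Hence

$$\frac{\underline w\,uN}{Ah}\ge\frac{z\cdot cC_4z^{1/(D-1)}N}{ALh}=\frac{cC_4R}{AL}\ge\frac{cC_4}2 .$$

So (S4) holds for large $C_4$, and $O(N\Psi/\tau)$ samples suffice. ∎

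**Upper bound of Theorem 2.** Use the kernel of order $D$, with $L=2$ and $u=C_4(h/N)^{1/D}$. Put

$$\underline w=\overline w=c_1\min\{1,u/2\}^{D-1}.$$

Since $p(X)$ is known, we may set $b_x=0$ at light profiles and $b_x=\underline w/w(\mu_x)$ at the others. Lemma S4(b) shows that $b_x\le1$. Condition (S3) holds because $z\le z_0\le0.35\beta$. Condition (S4) holds as in the case $L=2$ above.

If $r=1$, then $D=1$ and $w\equiv1$. We may then take $b_x\equiv1$ and $\underline w=\overline w=1$, which requires no knowledge of $p(X)$. ∎
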